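# Limits on the Order and Width of Interval Observers for Uncertain Switched Positive Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, it is determined how far the continuous-time interval reduced-order switched positive observer of Otsuka, Kakehi and Ignaciuk can be improved in the worst case. For every state dimension $n$ and output dimension $p<n$, a switched positive system with eight modes and two uncertain constant entries is constructed. On this system their observer, which has $2(n-p)$ states in total, is compared with all finite-order observers having continuous, possibly nonlinear and time-varying, dynamics. Only experiments in which the output determines the uncertain entries exactly are counted. The best worst-case ratio of eventual interval widths is infinite below order $2(n-p)$, equals one at every finite order from $2(n-p)$ on, and is zero with unlimited memory. Improvement at finite order is already impossible with two states, three modes, arbitrarily small uncertainty and arbitrarily long dwell times. In discrete time, by contrast, a filter of order $2d+2$ with exact real arithmetic retains all the data of a system with $d$ uncertain entries.

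## 1. INTRODUCTION

Switched positive systems describe nonnegative quantities, such as concentrations or queue lengths, whose dynamics change between several modes. When the parameters are known only within bounds, the state is commonly estimated by an interval observer, which produces guaranteed lower and upper estimates [2]. Designs are available for positive systems [3, 4] and for switched systems [5]. For switched positive systems with constant interval uncertainty, Otsuka, Kakehi and Ignaciuk [1] obtained a lower and an upper observer, each of order $n-p$.

In turn, constant parameters can often be learned from the output. For linear regressions, identifiability alone suffices for a finite-order estimator to converge [6]. Adaptive schemes for switched systems are given in [7, 8]. Since the observer of [1] learns nothing about the parameters, two improvements seem plausible:

(i) Use fewer states, at the price of a constant factor in the width.

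(ii) Use more states, and obtain a narrower interval at least when the output identifies the parameters.

Earlier limitation results concern exact optimality. Bako and Andrieu [9] characterize when the tightest open-loop interval estimator of a known discrete-time system has a linear time-invariant realization. The growing complexity of exact consistency sets motivates the filters of [10], and some stochastic problems have no exact finite-dimensional filter [11]. However, to our knowledge, no earlier result excludes (i) or (ii) for nonlinear observers.

Hence, the main contribution of this paper is a continuous-time system, for each $n>p\geq1$, on which neither improvement can be guaranteed by a finite-order observer with continuous dynamics (Theorem 2). The main step is Theorem 1. For every such observer there are two experiments, each identifying its plant exactly, that drive the observer to the same state. Yet one parameter lies near opposite ends of its range in the two plants.

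The Borsuk–Ulam theorem is used here as in nonlinear approximation theory [12]. Hiding data in a convex polygonal curve and querying it with a second curve is an idea from streaming lower bounds, e.g., [13]. The new ingredient is that a two-state positive system generates such curves, and that they can be arranged to identify both plants.

Section 2 treats continuous-time systems, and Section 3 shows that discrete time behaves differently. Section 4 gives an example, and Section 5 concludes.

The following notation is used:

- Inequalities between vectors or matrices are entrywise.
- A matrix is Metzler if its off-diagonal entries are nonnegative.
- $\mathbf 1$ is a vector of ones, $e_1$ is the first unit vector, and $m:=n-p$.
- $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ is the maximum norm.

## 2. CONTINUOUS-TIME INTERVAL OBSERVERS OF FINITE ORDER

### 2.1. Systems and Observers

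Consider the system

$$\dot x(t)=A_{\sigma(t)}x(t),\qquad x(0)=x_0,\qquad x=\begin{bmatrix}y\\ v\end{bmatrix},\tag{1}$$

where $y\in\mathbf R^p$ is measured and $v\in\mathbf R^m$ is not. The signal $\sigma(t)\in\{1,\dots,N\}$ is measured and right-continuous, with finitely many switches on bounded intervals.

**Assumption 1:** The matrices $A_i$ are constant. Known bounds $\underline A_i\le A_i\le\overline A_i$ and $0\le\underline x_0\le x_0\le\overline x_0$ are given, with $\underline A_i$ Metzler.

Partition the matrices according to $(y,v)$. For a gain $L\geq0$, put

$$\underline{\hat A}_i=\underline A_i^{22}-L\overline A_i^{12},\qquad \underline G_i=\underline{\hat A}_iL+\underline A_i^{21}-L\overline A_i^{11},$$

and define $\overline{\hat A}_i,\overline G_i$ by exchanging upper and lower bars. The observer of [1] is

$$\dot\omega^\ell=\underline{\hat A}_\sigma\omega^\ell+\underline G_\sigma y,\qquad \dot\omega^u=\overline{\hat A}_\sigma\omega^u+\overline G_\sigma y.\tag{2}$$

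Suppose that all $\underline{\hat A}_i$ are Metzler, $\underline G_i\geq0$, $\lambda^{\mathrm T}\overline{\hat A}_i<0$ for a common $\lambda>0$, and

$$0\le\omega^\ell(0)\le\underline v_0-L\overline y_0,\qquad \omega^u(0)\geq\overline v_0-L\underline y_0.\tag{3}$$

Then $0\le\omega^\ell\le v-Ly\le\omega^u$, and the width is bounded whenever $x$ is [1, Theorem 1].

**Remark 1:** Boundedness alone needs only one state. Choose $\chi>0$ with $\lambda^{\mathrm T}\overline{\hat A}_i\le-\chi\lambda^{\mathrm T}$, and let $\dot\zeta=-\chi\zeta+\lambda^{\mathrm T}\overline G_\sigma y$ with $\zeta(0)=\lambda^{\mathrm T}\omega^u(0)$. Then $\lambda^{\mathrm T}\omega^u\le\zeta$, so $0\le(v-Ly)_j\le\zeta/\lambda_j$. A lower bound on the order must therefore involve the width.

**Definition 1:** Let $\theta\in\Theta$ collect the uncertain entries. An *experiment* is a pair $(\theta,\sigma)$. It is *identifying* if, for some finite $T$, no other element of $\Theta$ gives the same output on $[0,T]$ under $\sigma$. A *word* is a finite sequence of modes with positive dwell times.

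**Definition 2:** A *filter of order* $r\geq1$ is a system

$$\dot z=\Phi_{\sigma(t)}(t,z,y),\qquad z(0)=z_0\in\mathbf R^r,$$

with resets $z(t)=\Psi_{ij}(t,z(t-),y(t))$ at switches from $i$ to $j$. The maps $\Phi_i,\Psi_{ij}$ are continuous, $\Phi_i$ is locally Lipschitz in $z$, and the solution exists on $[0,\infty)$ in every experiment.

An *interval observer of order* $r$ is such a filter together with estimates $\hat x^\ell,\hat x^u$ that satisfy $\hat x^\ell\le x\le\hat x^u$ in every experiment. The estimates may be arbitrary functions of $(t,\sigma(t),z(t),y(t))$. The width is $\xi=\hat x^u-\hat x^\ell$.

Thus (2) has order $2m$. Competing observers need not be linear, positive or stable. By continuous dependence of solutions, for a fixed plant and a fixed sequence of modes, the filter state at the end of a word is continuous in the dwell times.

**Definition 3:** Fix $n>p\geq1$ and $0<\delta\le0.1$. The system $\Sigma^*$ has $y(0)=\mathbf 1$, $v(0)=0$ and $\theta=(a,b)\in\Theta=[1,1+\delta]^2$.

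(i) In modes 1, 2, 3, the pair $(y_1,v_1)$ is governed by the respective matrices

$$\begin{bmatrix}-3&0\\1&a-3\end{bmatrix},\qquad\begin{bmatrix}0&0\\1&-b\end{bmatrix},\qquad\begin{bmatrix}-1&1\\1&-1\end{bmatrix},\tag{4}$$

and every other coordinate obeys $\dot x_j=-x_j$.

(ii) In modes 4, 5, 6, 7, 8, we have $\dot y=-y$, and $\dot v+v$ equals, respectively,

$$y_1\mathbf 1,\qquad v_1(\mathbf 1-e_1),\qquad -Dv,\qquad -D^{-1}v,\qquad 0,$$

where $D=\operatorname{diag}(1,\dots,m)$.

All the matrices are Metzler with nonpositive row sums. Hence $0\le x\le\mathbf 1$ and $y_1>0$ in every experiment. The conditions of [1] hold with $L=0$ and $\lambda=(m,1,\dots,1)^{\mathrm T}$. In fact, (3) forces $L=0$ and $\omega^\ell(0)=0$. The narrowest observer (2) is therefore the one with $\omega^u(0)=0$. We call it the *reference observer* and denote its width by $\xi^0$.

**Definition 4:** The *width ratio* $\kappa_r$ is the infimum of all $K\geq0$ for which some interval observer of order $r$ satisfies, in every identifying experiment,

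$$\|\xi(t)\|\le K\|\xi^0(t)\|\quad\text{for all sufficiently large }t.$$

The waiting time may depend on the experiment, and $\inf\emptyset=\infty$.

### 2.2. Identifying Experiments That a Filter Cannot Separate

Put $q=v_1/y_1$. In modes 1 and 2 the evolution of $y$ does not involve $\theta$ or $v$, and

$$\dot q=1+aq\quad\text{(mode 1)},\qquad \dot q=1-bq\quad\text{(mode 2)}.\tag{5}$$

Fix $\tau\geq1$. A *reading* is mode 3 applied for time $\tau$. With $\gamma=(1-e^{-2\tau})/2\in(1/3,1/2)$, it acts by

$$y_1\mapsto(1-\gamma+\gamma q)y_1,\qquad q\mapsto\frac{\gamma+(1-\gamma)q}{1-\gamma+\gamma q}\in[0,2].\tag{6}$$

Thus a reading reveals the preceding value of $q$.

**Definition 5:** A list of affine functions $\mu_i+\nu_ib$ $(i=1,\dots,M)$ is *admissible* if

$$1/3\le\mu_1<\dots<\mu_M\le1,\qquad 1\geq\nu_1>\dots>\nu_M>0.$$

Put $\alpha_i=1/\mu_i$, $\beta_i=\nu_i/\mu_i$ and $\alpha_{M+1}=\beta_{M+1}=0$. Both sequences are strictly decreasing. Define

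$$\phi(b)=\min_{i\le M}(\mu_i+\nu_ib),\qquad h(\theta)=\max_{i\le M+1}(a\alpha_i-b\beta_i).$$

The *probe* of the list at scale $R\geq1$ is the following word: for $i=1,\dots,M$, apply mode 1 for time $R(\alpha_i-\alpha_{i+1})$ and then mode 2 for time $R(\beta_i-\beta_{i+1})$.

Two lemmas are needed for Theorem 1.

**Lemma 1:** (Borsuk–Ulam [14]) If $k>r$ and $Z:[-1,1]^k\to\mathbf R^r$ is continuous, then $Z(u)=Z(-u)$ for some $u$ with $\|u\|_\infty=1$.

**Lemma 2:** Apply a probe to (5), starting from $q_0\in[0,2]$, and write the final value of $q$ as $e^{RF(\theta)}$. On the enlarged box $\Theta^+=[0.9,1.2]^2$:

(i) $F$ is smooth, convex and strictly increasing in $a$;

(ii) $|F-h|\le\rho_R:=R^{-1}\log(2+6R)$;

(iii) $h-1\geq a-\phi(b)$ if $a\geq\phi(b)$, and $h-1\le\max\{-1,a-\phi(b)\}$ if $a\le\phi(b)$.

**Proof:** The probe has length $T=R(\alpha_1+\beta_1)\in[R,6R]$. Let $\alpha(s)$ and $\beta(s)$ be the times spent in modes 1 and 2 during $[s,T]$, and put $E(s)=a\alpha(s)-b\beta(s)$. Then

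$$e^{RF}=q_0e^{E(0)}+\int_0^Te^{E(s)}\,ds.$$

This gives (i), with convexity following from Hölder's inequality.

The function $E$ decreases in mode 1 and increases in mode 2, so $\max E=Rh$. Since $E$ is 2-Lipschitz and $T\geq1$,

$$e^{Rh-2}\le e^{RF}\le(2+6R)e^{Rh}.$$

This gives (ii), because $\log8>2$. Finally,

$$h-1=\max\Big\{-1,\ \max_{i\le M}\frac{a-\mu_i-\nu_ib}{\mu_i}\Big\},$$

and (iii) follows from $0<\mu_i\le1$. □

**Theorem 1:** Consider $\Sigma^*$ and any filter of finite order $r$. For all $\varepsilon>0$, $\tau\geq1$ and $\Lambda\geq1$, there are two identifying experiments $(\theta,\sigma)$ and $(\theta',\sigma')$ such that:

(i) $b<1+\varepsilon$ and $b'>1+\delta-\varepsilon$;

(ii) from some time on, the experiments have the same mode, output and filter state;

(iii) both signals use only modes 1–3, switch $8r+29$ times, have dwell times at least $\tau$, and end in mode 2;

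(iv) every $\tilde\theta\in\Theta$ whose output under $\sigma$ stays within a factor $\Lambda$ of that of $\theta$ has $\tilde b<1+\varepsilon$. The same holds for $(\theta',\sigma')$ with the conclusion $\tilde b>1+\delta-\varepsilon$.

Property (iv) shows that even measurements with large relative errors contain the information about $b$ that the filter loses.

**Proof:** The experiments are built in four steps.

**STEP 1. A family of probes.** On $J=[1,1+\delta]$, let $\psi(b)=(1+\delta)^{1/4}\sqrt b$. This function is strictly concave, with values in $(1,1+\delta)$ and slopes in $(0.48,0.52)$. Put $P=(\psi(1),1)$ and $P'=(\psi(1+\delta),1+\delta)$.

We may decrease $\varepsilon$. By continuity and strict concavity, we can assume that $\varepsilon<\delta/4$ and that all $\theta,\theta'\in\Theta$ with $\|\theta-P\|_\infty\le2\varepsilon$ and $\|\theta'-P'\|_\infty\le2\varepsilon$ satisfy

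$$\nu_0:=\frac{a'-a}{b'-b}\in[0.4,0.6],\qquad \frac{a+a'}2\le\psi\Big(\frac{b+b'}2\Big)-3\varepsilon.\tag{7}$$

Let $M=2r+6$ and choose nodes

$$1=b_1<\dots<b_{r+3}=1+\varepsilon,\qquad 1+\delta-\varepsilon=b_{r+4}<\dots<b_M=1+\delta.$$

Let $\psi_i$ be the tangent to $\psi$ at $b_i$. Its intercept is $\psi(b_i)/2$. For $c\in[-2,2]^M$, consider the list $\psi_i+\eta c_i$, with associated functions $\phi_c$ and $h_c$.

Fix $\eta\in(0,\varepsilon]$ so small that all these lists are admissible and the minimum defining $\phi_c(b_i)$ is attained only by index $i$. The set on which a given index attains the minimum is an interval. Hence an index $1<j<M$ attains it only inside $(b_{j-1},b_{j+1})$.

All probes will have the same large scale $R$. Every requirement on $R$ below is uniform in the vectors and indices chosen later, so $R$ can be fixed at this point.

**STEP 2. Two probes that the filter confuses.** For $2\le i\le r+2$, put $i'=i+r+3$. Given $u=(u_2,\dots,u_{r+2})\in[-1,1]^{r+1}$, define $c(u)$ by $c_i=u_i$ and $c_{i'}=-u_i$, with the other four entries zero.

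Apply the probe of $c(u)$ from time zero. Since $c_1=0$, the total times spent in modes 1 and 2 do not depend on $u$. Neither do the final time and the final output. The final filter state is continuous in $u$ and independent of $\theta$.

By Lemma 1, this state is the same for some $u$ and $-u$ with $\|u\|_\infty=1$. After a change of sign, $u_j=1$ for some $j$. The vectors $c=c(u)$ and $c'=c(-u)$ lie in $[-1,1]^M$ and satisfy

$$c_j=c'_{j'}=1,\qquad c_{j'}=c'_j=-1.\tag{8}$$

**STEP 3. A common second probe.** Define $c''_j=c''_{j'}=0$ and $c''_i=2$ otherwise. Then $c''_i\geq c_i+1$ for $i\ne j$, and $c''_i\geq c'_i+1$ for $i\ne j'$. By the choice of $\eta$,

$$\begin{aligned}
\phi_{c''}(b_j)&=\phi_c(b_j)-\eta, & \phi_{c''}&\geq\phi_c+\eta\ \text{ on }[1+\varepsilon,1+\delta],\\
\phi_{c''}(b_{j'})&=\phi_{c'}(b_{j'})-\eta, & \phi_{c''}&\geq\phi_{c'}+\eta\ \text{ on }[1,1+\delta-\varepsilon].
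\end{aligned}\tag{9}$$

Let $F_1$ and $F_1'$ be the functions of Lemma 2 for $c$ and $c'$, with $q_0=0$. Let $q_*$ be the value of $q$ after a reading that starts at $q=e^R$. Let $F_2$ be the function for $c''$, with $q_0=q_*$.

*Claim 1:* For large $R$, the equations $F_1=F_2=1$ have a solution $\theta\in\Theta$. Every solution satisfies $b<1+\varepsilon$ and $\|\theta-P\|_\infty\le2\varepsilon$. Likewise, $F_1'=F_2=1$ has a solution $\theta'\in\Theta$, and every solution satisfies $b'>1+\delta-\varepsilon$ and $\|\theta'-P'\|_\infty\le2\varepsilon$.

*Proof of Claim 1:* On $J$, the function $\phi_c$ increases from $\psi(1)>1$ to $\psi(1+\delta)<1+\delta$. For large $R$, Lemma 2 therefore gives $F_1(1,b)<1<F_1(1+\delta,b)$ on $J$. Hence $\{F_1=1\}\cap\Theta$ is the graph of a continuous function $a_R(b)$, and $|a_R-\phi_c|\le\rho_R$.

Take $2\rho_R<\eta$. Along this graph, (9) and Lemma 2 give

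$$F_2-1\geq\eta-2\rho_R>0\ \text{ at }b=b_j,\qquad F_2-1\le2\rho_R-\eta<0\ \text{ for }b\geq1+\varepsilon.$$

So a solution exists, and every solution has $b<1+\varepsilon$. Since $\phi_c$ is 1-Lipschitz, $|a-\psi(1)|\le\varepsilon+\rho_R\le2\varepsilon$. The second line of (9) gives the assertions about $\theta'$ in the same way. This proves Claim 1.

**STEP 4. A common third probe.** Fix solutions $\theta,\theta'$ from Claim 1. For $\nu\in[1/3,2/3]$, let $F_3$ be the function of Lemma 2 for the one-element list $1+\nu b$, with $q_0=q_*$. Since $a-\nu b>0$ on $\Theta^+$,

$$|F_3(a,b)-(a-\nu b)|\le\rho_R\quad\text{on }\Theta^+.\tag{10}$$

The difference $F_3(\theta')-F_3(\theta)$ is continuous in $\nu$ and lies within $2\rho_R$ of $(\nu_0-\nu)(b'-b)$. Also $b'-b\geq\delta/2$. By (7), for large $R$ we can choose $\nu$ with

$$F_3(\theta)=F_3(\theta'),\qquad |\nu-\nu_0|\le4\rho_R/\delta.\tag{11}$$

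Let $\sigma$ consist of the probe of $c$, a reading, the probe of $c''$, a reading, the third probe, a reading, and then mode 2 forever. Let $\sigma'$ be the same with $c'$ in place of $c$. Each signal switches $4M+5=8r+29$ times, and all dwell times are at least $\tau$ for large $R$. Thus (i) and (iii) hold.

At the end of the first probe, the two experiments have the same time, mode, output and filter state. Their switching signals agree from then on. By Claim 1 and (11), they enter each reading with the same $q$. Their outputs therefore also agree from then on, and so do the filter states. This proves (ii).

*Claim 2:* For large $R$, both experiments are identifying.

*Proof of Claim 2:* Suppose that $\tilde\theta\in\Theta$, $\tilde\theta\ne\theta$, gives the same output as $\theta$ under $\sigma$ up to the last switch. The three readings show successively that

$$F_1(\tilde\theta)=1,\qquad F_2(\tilde\theta)=1,\qquad F_3(\tilde\theta)=F_3(\theta).$$

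By Claim 1, $\tilde b<1+\varepsilon$.

The partial derivatives of the convex function $F_3$ lie between its backward and forward difference quotients with step $0.1$. Hence (10) gives

$$\|\nabla F_3-(1,-\nu)\|_\infty\le20\rho_R\quad\text{on }\Theta.$$

By Rolle's theorem, $\tilde\theta-\theta$ is orthogonal to one of these gradients. Together with (11), this shows that $\tilde b\ne b$ and

$$\frac{\tilde a-a}{\tilde b-b}=\nu_0+O(\rho_R).$$

The implied constants in this proof of Claim 2 depend only on $\delta$.

Let $\bar\theta=(\bar a,\bar b)=(\theta+\theta')/2$. Let $\theta^\circ$ be the point with second coordinate $\bar b$ on the line through $\theta$ and $\tilde\theta$. Then $\theta^\circ=\bar\theta+O(\rho_R)\in\Theta^+$. Since $\bar b>1+\varepsilon$, this point lies outside the segment joining $\theta$ and $\tilde\theta$. The convex function $F_1$ equals one at both ends of that segment, so $F_1(\theta^\circ)\geq1$.

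On the other hand, $\phi_c\geq\psi-\eta$, so (7) and Lemma 2 (iii) give $h_c(\bar\theta)\le1-2\varepsilon$. Since $h_c$ is 6-Lipschitz in the maximum norm,

$$F_1(\theta^\circ)\le1-2\varepsilon+O(\rho_R)<1,$$

a contradiction. The argument for $\theta'$ is the same, using $F_1'$ and $\bar b<1+\delta-\varepsilon$. This proves Claim 2.

It remains to prove (iv). Let $\tilde q$ be the value of $q$ for $\tilde\theta$ before either of the first two readings. By (6),

$$\Lambda^{-2}\le\frac{1-\gamma+\gamma\tilde q}{1-\gamma+\gamma e^R}\le\Lambda^2.$$

Thus $R^{-1}\log\tilde q\to1$ uniformly as $R\to\infty$. Both probes start with $q\in[0,2]$, so Lemma 2 shows that $\tilde a-\phi_c(\tilde b)$ and $\tilde a-\phi_{c''}(\tilde b)$ tend to zero uniformly. For large $R$, (9) then forces $\tilde b<1+\varepsilon$. The second experiment is treated in the same way. □

**Remark 2:** Two uncertain entries are needed in Theorem 1. Suppose that a system satisfying Assumption 1 has only one. Simulate it at $k+1$ equally spaced values $\theta_i$, with outputs $y^{(i)}$, and integrate $\mathbf 1^{\mathrm T}(y-y^{(i)})$. The output is nondecreasing in the uncertain entry. In an identifying experiment, the $i$th integral therefore eventually has the sign of $\theta-\theta_i$. So a filter of order $(k+1)(n+1)$ locates $\theta$ to within $1/k$ of its range.

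### 2.3. The Optimal Width Ratio at Every Order

Put $w=v/y_1$. In modes 4, 5, 6, 7, 8, the derivative $\dot w$ equals, respectively,

$$\mathbf 1,\qquad w_1(\mathbf 1-e_1),\qquad -Dw,\qquad -D^{-1}w,\qquad 0.$$

The vectors $\omega^\ell/y_1$ and $\omega^u/y_1$ of the reference observer obey the same equations. A word in these modes maps $qe_1$ to $qg+f$, where $g,f\geq0$ do not depend on $q$. The next lemma varies $g$ and $f$ independently.

**Lemma 3:** Let $K\geq2$ and $\tau\geq1$. There are words $U(s,s')$ in modes 4, 5, 6, 8, indexed by $s,s'\in[-1,1]^m$, with a common length and a common mode sequence ending in mode 8. Their dwell times are continuous in $(s,s')$ and at least $\tau$. The associated vectors have the form $g=g(s)>0$ and $f=f(s')$, and:

(i) if $s_j=1$, then $g_j(s)\geq Kg_j(-s)$;

(ii) if $s'_j=1$, then $f_j(s')-f_j(-s')\geq Kg_j(-s)$ for every $s$.

**Proof:** Choose $H\geq\tau$ with $me^{-H}\le K^{-2}$, and put

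$$V_j(s)=\sum_{l=1}^me^{-H(j-l)^2}K^{s_l}.$$

If $s_j=1$, then $V_j(s)\geq K$ and $V_j(-s)\le2/K$. Hence

$$V_j(s)\geq KV_j(-s),\qquad V_j(s)-V_j(-s)\geq1.\tag{12}$$

A *sweep* with data $(Q,s)$ has $m$ rounds. Round $l$ adds $Qe^{-Hl^2}K^{s_l}$ to certain components of $w$, and then applies mode 6 for time $2H$. At the end, the total contribution to such a component $j$ is

$$\sum_{l=1}^mQe^{-Hl^2}K^{s_l}e^{-2Hj(m+1-l)}=Qe^{Hj^2-2Hj(m+1)}V_j(s).$$

The word $U(s,s')$ has four parts.

1. Apply mode 6 for time $\tau+(1-s_1)\log K$.
2. Use mode 5 for a sweep with data $(qQ,s)$ on components $2,\dots,m$. During each addition, $w_1$ is constant and equals $q$ times a positive continuous function of $s_1$. The required duration is thus $Q$ times a positive continuous function of $s$, and does not depend on $q$.
3. Use mode 4 for a sweep with data $(Q',s')$ on all components.
4. Apply mode 8 until a fixed, sufficiently late time.

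Up to positive constant factors, $g_1=K^{s_1}$, $g_j=V_j(s)$ for $j\geq2$, and $f_j=Q'V_j(s')$. None of these factors depends on $Q'$. Choose $Q$ and then $Q'$ large. All dwell times are then at least $\tau$, and (12) gives (i) and (ii). □

The main result can now be stated.

**Theorem 2:** For all $n>p\geq1$ and $0<\delta\le0.1$, the system $\Sigma^*$ satisfies

$$\kappa_r=\begin{cases}\infty,& r<2(n-p),\\ 1,& 2(n-p)\le r<\infty.\end{cases}$$

These values are unchanged if Definition 4 counts only signals with finitely many switches and dwell times at least a given $\tau$. The second line also holds if only modes 1–3 are admitted. In contrast, an estimator that stores all past data attains zero width after a finite time in every identifying experiment.

**Proof:** For the last assertion, take the smallest box containing all states consistent with the data. The reference observer gives $\kappa_r\le1$ for $r\geq2m$.

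For the lower bounds, fix an interval observer of order $r$ and take the experiments of Theorem 1, with $\tau\geq1$ and $\varepsilon<\delta/4$.

*Claim 3:* $\kappa_r\geq1$ for every finite $r$.

*Proof of Claim 3:* After the last switch, $y_1$ equals the same constant $y_*>0$ in both experiments. The two values of $v_1$ tend to $y_*/b$ and $y_*/b'$. The observer returns the same interval in both, so

$$\liminf_{t\to\infty}\|\xi(t)\|\geq y_*\Big(\frac1{1+\varepsilon}-\frac1{1+\delta-\varepsilon}\Big),\qquad \lim_{t\to\infty}\|\xi^0(t)\|=y_*\Big(1-\frac1{1+\delta}\Big).\tag{13}$$

The ratio of the right-hand sides tends to one as $\varepsilon\to0$. This proves Claim 3.

*Claim 4:* $\kappa_r=\infty$ for $r<2m$.

*Proof of Claim 4:* Stop both experiments at a common, sufficiently late time. Then $w=qe_1$ in the first and $w=q'e_1$ in the second, with $q>q'$. In the first, $(\omega^u-\omega^\ell)/y_1=\Delta e_1$ with $\Delta>0$. These three numbers are now fixed.

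For any $K\geq2$, continue both experiments with the words of Lemma 3. The output is the same in all continuations. Thus the final filter state is the same continuous function of $(s,s')$ in both experiments. By Lemma 1, it agrees at two points $\pm(s,s')$, where $s_j=1$ or $s'_j=1$ for some $j$. We obtain four identifying experiments with the same final time, mode, output and filter state.

Continue all four with mode 6 for time $\Gamma\geq\tau$, mode 7 for time $j^2\Gamma$, and mode 8 forever. This multiplies $w_i$ by $\pi_i=e^{-\Gamma(i+j^2/i)}$, and $\pi_i/\pi_j=e^{-\Gamma(i-j)^2/i}$. For large $\Gamma$, the experiment with plant $\theta$ and word $U(-s,-s')$ therefore satisfies

$$\|\xi^0(t)\|\le2\Delta\,\pi_jg_j(-s)\,y_1(t)\tag{14}$$

after the last switch. The observer's interval must contain the states of all four experiments.

If $s_j=1$, the two experiments with word $U(s,s')$ differ in $w_j$ by

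$$(q-q')\pi_jg_j(s)\geq K(q-q')\,\pi_jg_j(-s).$$

If $s'_j=1$, the two experiments with plant $\theta$ differ in $w_j$ by

$$\pi_j\big[qg_j(s)+f_j(s')-qg_j(-s)-f_j(-s')\big]\geq(K-q)\,\pi_jg_j(-s).$$

Comparison with (14) gives, after the last switch,

$$\frac{\|\xi(t)\|}{\|\xi^0(t)\|}\geq\frac{\min\{K(q-q'),\,K-q\}}{2\Delta}.$$

Since $K$ is arbitrary, Claim 4 follows, and with it the theorem. □

Now consider the special case $n=2$, $p=1$ with only the three modes (4). The first corollary shows that giving up guaranteed bounds does not remove the obstruction.

**Corollary 1:** For system (4), let $\hat x$ be any function of $(t,\sigma(t),z(t),y(t))$, where $z$ is the state of a finite-order filter. For every $K\in(0,1/2)$, some identifying experiment has

$$\limsup_{t\to\infty}\|\hat x(t)-x(t)\|\geq K\lim_{t\to\infty}\|\xi^0(t)\|>0.$$

The constant $1/2$ cannot be increased.

**Proof:** The estimate is eventually the same in the two experiments of Theorem 1. Apply the triangle inequality to the two limits of $v_1$, as in (13). Conversely, the midpoint of the reference interval always has error at most $\|\xi^0\|/2$. □

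The second corollary shows that the order needed for any improvement is proportional to the number of switches.

**Corollary 2:** For system (4), count in Definition 4 only experiments with at most $S$ switches. Then $\kappa_r=1$ for $2\le r\le(S-29)/8$, and $\kappa_r=0$ for $r\geq3S+3$.

**Proof:** The first assertion follows from Theorem 1 (iii) and (13).

For the second, use the resets to operate a shift register with $S+1$ slots, initially zero. At each switch it stores the time, the mode just ended and $y$. Its last slot is empty exactly when at most $S$ switches have occurred.

In that case, the register and the current data determine the whole past of $\sigma$ and $y$. Indeed, $y$ is determined by its initial value on a segment of mode 1 or 2, and by its two end values on a segment of mode 3. Return the smallest consistent box in this case, and the bounds $0\le x\le\mathbf 1$ otherwise. □

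## 3. DISCRETE-TIME INTERVAL OBSERVERS OF FINITE ORDER

Consider the system

$$x(k+1)=A_{\sigma(k)}x(k),\qquad y(k)=[I_p\ \ 0]\,x(k),\tag{15}$$

with constant interval uncertainty, as in [1, Section 3]. There are now only countably many words, and the analogue of Theorem 1 fails. The following observation adapts the dimension count of Sontag [15] to a filter of Kazantzis–Kravaris/Luenberger type [16].

**Theorem 3:** Suppose that $d$ entries of $A_1,\dots,A_N,x_0$ in (15) are uncertain. There is a stable positive linear filter of order $2d+2$, driven by $y$ and $\sigma$, whose state determines all past values of $y$ and $\sigma$. Hence the smallest box containing all consistent states is a function, not necessarily continuous, of the filter state and the current output.

**Proof:** Let $\mathbf F$ be the field generated over the rationals by the known entries. Since $\mathbf F$ is countable, there are $\lambda_1,\dots,\lambda_{2d+1}\in(0,1)$ that are algebraically independent over $\mathbf F$. Starting from zero, let

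$$z_0(k+1)=\frac{z_0(k)+\sigma(k)}{N+1},\qquad z_j(k+1)=\lambda_j^pz_j(k)+\sum_{i=1}^p\lambda_j^{i-1}y_i(k).$$

The terminating expansion of $z_0(k)$ in base $N+1$ lists the past modes. For $j\geq1$, we have $z_j(k)=Y_\theta(\lambda_j)$, where the coefficients of the polynomial $Y_\theta$ are the past output samples.

Suppose that $\theta$ and $\theta'$ give the same filter state, and hence the same past modes, but different past outputs. Then $Y_\theta-Y_{\theta'}$ is a nonzero polynomial over $\mathbf F(\theta,\theta')$ that vanishes at every $\lambda_j$. So $2d+1$ algebraically independent numbers are algebraic over a field of transcendence degree at most $2d$ over $\mathbf F$. This is impossible. □

This filter relies on exact real arithmetic and is not a practical design. Definition 2 also permits exact real arithmetic, so Theorems 1 and 2 hold despite such encodings.

## 4. EXAMPLE

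Take system (4) with $\delta=0.1$. If the signal ends in mode 2 with output $y_*$, the reference interval tends to $[y_*/1.1,\ y_*]$, whose width is $y_*/11$.

Consider any interval observer of order 100, and put $\varepsilon=0.001$. Theorem 1 gives a plant and a signal with 829 switches for which the output determines the state exactly. Nevertheless, by (13), the lower limit of the observer's width is at least

$$\Big(\frac1{1.001}-\frac1{1.099}\Big)y_*>0.979\cdot\frac{y_*}{11}.$$

By Corollary 2, an observer of order 2490 reaches zero width in every identifying experiment with at most 829 switches.

For $n=5$ and $p=2$, the dimensions of the continuous-time example in [1], Theorem 2 shows that six states are optimal on $\Sigma^*$. Five states lose an unbounded factor, and no larger finite number improves the worst-case ratio.

## 5. CONCLUDING REMARKS

In this paper, continuous-time uncertain switched positive systems were constructed on which the observer of [1] is optimal in both order and worst-case width ratio. The comparison covers all finite-order observers with continuous dynamics and counts only identifying experiments. Thus, for switched positive systems with unmeasured states, identifiability does not imply the existence of a convergent observer of this kind.

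These are worst-case results, and they do not exclude better observers for particular systems. Widths are compared by their ratio, and the constructed trajectories become small in absolute terms. The constructed signals also identify the plant only once. It remains open whether a finite-order observer can guarantee an improvement when every tail of the experiment is identifying, with no uniform bound on the identification time.
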